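# Evading Any Fixed Number of Differential Drive Robots in Large Three-Dimensional Convex Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lion and man game in convex environments of dimension at least three. The pursuers obey the speed constraint $|v|+R|\omega|\le 1$ of a Differential Drive Robot (DDR), and the evader is omnidirectional with the same maximum speed. One omnidirectional pursuer wins in every dimension, and Ruiz and Isler showed that one DDR wins in the plane. We show that in space no fixed number of DDRs is enough. For every $k$ and $R>0$ there is a $c>0$ such that, if the environment contains a three-dimensional ball of sufficiently large radius $\ell$, an evader that chooses its starting point last can stay at distance $\ell^{c}$ from $k$ pursuers forever. For one pursuer in a ball, the optimal distance is $\Theta(\ell^{1/3})$. Conversely, for a fixed capture radius, $O(\log^2 D)$ pursuers that do not obstruct each other win in any three-dimensional convex environment of diameter $D$. For the constraints $|v|+(R|\omega|)^\gamma\le1$ with $\gamma\ge1$, the evasion result holds exactly when $\gamma<2$.

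**Index Terms:** Pursuit-Evasion, Nonholonomic Motion Planning, Multi-Robot Systems.

## I. INTRODUCTION

We study whether pursuit guarantees proved for omnidirectional robots survive when turning costs speed. The basic guarantee comes from the lion and man game [1]. When equally fast players move in turns, one lion captures the man in any compact convex environment, in any dimension [2], [3].

A Differential Drive Robot (DDR) cannot imitate this lion, because it must slow down whenever it turns. Ruiz and Isler [4] showed that a disk-shaped DDR nevertheless captures the man in every planar convex environment. Their robot guards a chord by driving along it, and it occasionally moves the chord forward. This suggests that the cost of turning only delays capture.

Their strategy works because guarding a line requires no turning. In space, a barrier has to be a surface, and a robot cannot cover a surface without turning. Does some other strategy work? If one robot is not enough, do two or three suffice?

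We show that the answer to both questions is no. We keep the DDR constraint $|v|+R|\omega|\le1$ and let the heading be any direction in $\mathbb R^n$. The evader chooses its starting point after the pursuers, and the pursuers do not obstruct each other. We prove the following.

1. **No fixed team suffices (Theorem 1).** If the environment contains a three-dimensional ball of large radius $\ell$, the evader keeps distance $\ell^{c}$ from $k$ pursuers forever, where $c>0$ depends on $k$ and $R$. Thus, for any team size, any capture radius and any positive turning cost, the evader wins in a large enough ball.
2. **The sharp bound for one pursuer (Theorem 2).** In a ball of large radius $\ell$ and dimension at least three, the capture radius that one pursuer needs is $\Theta(R^{2/3}\ell^{1/3})$.
3. **Small teams suffice (Theorem 3).** For a fixed capture radius, $O(\log^2D)$ pursuers win in every three-dimensional convex environment of diameter $D$.

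We also identify the feature of the model that is responsible. If turning costs speed $(R|\omega|)^\gamma$, the first result holds for all $1\le\gamma<2$. For $\gamma\ge2$, one pursuer wins with a capture radius that does not depend on the environment.

### A. Related Work

In continuous time, Besicovitch showed that the man can avoid exact capture in a disk [1]. Croft [5] showed that $n$ lions are necessary and sufficient for exact capture in an $n$-dimensional ball. These escapes do not keep a positive distance, since one lion can come arbitrarily close. Alonso et al. [6] bound the time this takes in a disk. With turns, three lions suffice even in polygons with holes [7].

A strictly faster man can avoid exact capture by any finite number of lions. This was proved by Chernous'ko [8], and extended to countably many lions by Abrahamsen et al. [9]. We borrow their idea of avoiding successive pursuers at successively smaller scales. Their man pays for his detours with his extra speed. Our evader has none, and a pursuer driving straight behind it never falls back.

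Capture of a slower evader by a DDR in the unbounded plane was solved in [10]. Recent work such as [11] treats a Dubins pursuer, also in the plane. The closest work is [4], whose turn-based, equal-speed formulation we follow. We are not aware of earlier results for that game in higher dimensions.

We use two further known tools: the greedy sign rule for balancing vectors [12], and parallel pursuit of a surrounded evader [13], [14]. We prove the versions that we need.

## II. PROBLEM FORMULATION

An evader $e$ and pursuers $p_1,\dots,p_k$ are points in a compact convex set $Q\subset\mathbb R^n$ of diameter $D$. The pursuers choose their initial states first, and then the evader chooses its position. The two sides alternate turns of unit duration, with the evader moving first. All players have complete information.

In its turn, the evader moves a distance at most 1. In their turn, the pursuers move simultaneously according to the model of Section III. We ignore collisions between pursuers.

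The pursuers win if $|e-p_i|\le r_c$ for some $i$ at some instant, where $r_c>0$ is the capture radius. Players shaped as unit balls correspond to $r_c=2$, as in [4].

**Definition 1 (Critical radius).** The *critical radius* $r_k^*(Q)$ is the infimum of the values $r_c$ for which $k$ pursuers can force a win in $Q$.

## III. PRELIMINARIES

This section gives the model and two facts used throughout the evasion strategy.

### A. Model

A pursuer has a position $p$ and an absolutely continuous unit heading $h$, with

$$\dot p=vh,\qquad |v|+(R|\dot h|)^\gamma\le1. \tag{1}$$

Here $\gamma\ge1$ and $0<R\le1$. A larger $R$ only restricts the pursuers further.

The DDR is the case $\gamma=1$. Eq. (1) then says that no point of a ring of radius $R$, centered at $p$ and perpendicular to $h$, moves faster than 1. In the plane this ring consists of the two wheels, and we recover the model of [4].

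For $1\le\gamma<2$ we write

$$\beta=\frac{\gamma}{2-\gamma}\ge1,\qquad \lambda=\frac1{1+2\beta}=\frac{2-\gamma}{2+\gamma}.$$

For the DDR, $\beta=1$ and $\lambda=1/3$.

An *exponent* is a constant, at least 1, that depends only on $k$, $R$ and $\gamma$. Constant factors are absorbed into exponents when the base is at least 2. Logarithms are to base 2.

### B. Playing space

Until the end of Section IV we assume $1\le\gamma<2$. The evader stays in a three-dimensional affine subspace, and we project the pursuers and their headings orthogonally onto it. This does not increase their distances to the evader, and it preserves Eq. (1), now with $|h|\le1$. We therefore work in $\mathbb R^3$ and use only $|h|\le 1$. We ignore the boundary at first, and later bound how far the evader travels.

The evader stays still in its first turn. After that, a *round* consists of a turn of the pursuers followed by a turn of the evader. Positions are measured between rounds.

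Let $a_i=e-p_i$. The *clearance* is $\min_i|a_i|$. Each $a_i$ changes by at most 2 during a round. Hence, if the clearance is always at least $r$, all distances are at least $r-2$ at every instant.

### C. Notions of lead and loss

**Definition 2 (Lead and loss).** The *lead* over pursuer $i$ in a unit direction $u$ is $u\cdot a_i$. If in some round the pursuer moves by $\Delta p$ and the evader moves by the unit vector $u$, the pursuer's *loss* is $1-u\cdot\Delta p\ge0$.

The loss is the increase of the lead in direction $u$. In particular, a positive lead protects the evader for as long as it runs straight. The next lemma is the only place where the evasion strategy uses the cost of turning.

**Lemma 1.** *Let $S=-S$ be a set of unit vectors containing the evader's steps in $T$ consecutive rounds. Suppose that at some instant of these rounds, endpoints included, a pursuer's heading is at distance at least $m$ from $S$, where $0<m\le(R/T)^\beta$. Then its total loss in these rounds is at least $Tm^2/8$.*

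*Proof.* The total loss is $\int_0^T(1-v\,h\cdot u)\,dt$, where $u\in S$ is the step of the current round. The integrand is at least $1-|h\cdot u|$. It is also at least $1-|v|\ge(R|\dot h|)^\gamma$.

If $\int_0^T|\dot h|\,dt<m/2$, then $|h\pm u|\ge m/2$ throughout. Since $|h|\le1$, this gives $|h\cdot u|\le1-m^2/8$, as required.

Otherwise, Jensen's inequality and $R/T\ge m^{1/\beta}$ show that the loss is at least

$$T\left(\frac{Rm}{2T}\right)^\gamma\ge 2^{-\gamma}\,T\,m^{\gamma(1+1/\beta)}=2^{-\gamma}Tm^2\ge \frac{Tm^2}{4}.\qquad\blacksquare$$

**Lemma 2 (Re-aiming).** *Let $0<\delta\le1/12$, $a\ne0$, $|u|=1$ and $u\cdot a\ge-\delta|a|$. There is a unit vector $\tilde u$ with $|\tilde u-u|\le6\delta$ and $\tilde u\cdot a\ge\delta|a|$.*

*Proof.* Let $y=u+3\delta a/|a|$ and $\tilde u=y/|y|$. Then $|\tilde u-u|\le2|y-u|=6\delta$, and $\tilde u\cdot a\ge2\delta|a|/(1+3\delta)\ge\delta|a|$. ∎

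## IV. THE EVASION STRATEGY

To survive in a bounded environment, the evader must be able to travel in a prescribed direction, namely back towards the center. We build this ability from two maneuvers.

The *sidestep* (Lemmas 3 and 4) brings one pursuer almost abreast of the evader, so that a small change of direction leaves it behind. The *weave* (Lemma 5) is an almost straight run that nearly preserves all leads and eventually makes some pursuer distant. Lemmas 6 and 7 combine them by induction on the number of pursuers. Theorem 1 then follows by alternating between restoring the clearance and returning towards the center.

### A. Passing one pursuer

In the sidestep, the evader copies the pursuer's motion along a given axis and uses its remaining speed in the perpendicular plane. Following a projection is the pursuer's tool in [4], and here it serves the evader. This is the step that needs three dimensions.

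**Lemma 3 (Sidestep).** *Let $\nu$ be a unit vector and $0<\delta\le1/12$. Suppose that a single pursuer is at distance $x\ge4$, and put $T=\lceil2048x/\delta^3\rceil$. Within $3T(T/R)^{2\beta}$ rounds, and keeping $|a|\ge x/2$, the evader can reach a state with*

$$|\nu\cdot a|\le\delta|a|\qquad\text{and}\qquad|a|\ge4x/\delta .$$

*Proof.* Put

$$\sigma=\delta/4,\qquad \kappa=\sqrt{1-\sigma^2},\qquad L=x/\sigma,\qquad \alpha=(R/T)^\beta .$$

Then $T\ge32L/\sigma^2$, $\alpha\le1/T$ and $L\alpha^2\le1$. Let $\rho$ be the length of the projection of $a$ on the plane $\nu^\perp$. The maneuver stops as soon as $\rho\ge L$. It is divided into legs of $T$ rounds.

*Choosing a leg.* Let $w_0\in\nu^\perp$ be the direction of the projection of $a$, chosen arbitrarily if $\rho=0$. Rotate $w_0$ within $\nu^\perp$ by the angles $\pm\alpha$ to obtain $w_+$ and $w_-$. For $w\in\{w_+,w_-\}$ let

$$S(w)=\{c\nu+sw:\ c^2+s^2=1,\ |s|\ge\sigma\}.$$

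Every point of $S(w_+)$ is at distance at least $\sigma\sin2\alpha\ge\sigma\alpha$ from the plane spanned by $\nu$ and $w_-$, which contains $S(w_-)$. So the pursuer's current heading is at distance at least $\sigma\alpha/2$ from one of the two sets. The evader uses the corresponding $w$ for the whole leg.

*Moving during a leg.* Suppose that the pursuer has just moved by $\Delta p$, and let $\xi=\nu\cdot\Delta p$. Let $c$ be the point of $[-\kappa,\kappa]$ nearest to $\xi$, and let $s=\sqrt{1-c^2}$. The evader moves by $u=c\nu+sw\in S(w)$.

This changes $\nu\cdot a$ by $c-\xi$, and it changes $w\cdot a$ by $G=s-w\cdot\Delta p$. Expanding $u\cdot\Delta p$ gives

$$sG=(1-u\cdot\Delta p)+c(\xi-c).$$

If $c\ne\xi$, then $s=\sigma$ and $c(\xi-c)=\kappa|\xi-c|$. Since $s\le1$ and $\kappa\ge1/2$, in all cases

$$G\ge(1-u\cdot\Delta p)+\frac{|\xi-c|}{2\sigma}. \tag{2}$$

*Progress.* At the start of a leg, $w\cdot a=\rho\cos\alpha\ge\rho-L\alpha^2/2$. At all times, $\rho\ge w\cdot a$. By Lemma 1, the loss over a complete leg is at least $T\sigma^2\alpha^2/32\ge L\alpha^2$.

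Let $\rho_0$ be the initial value of $\rho$, and let $X$ be the sum of $|\xi-c|$ over all rounds so far. By Eq. (2), after $j$ complete legs,

$$\rho\ge\rho_0+\frac{jL\alpha^2}{2}+\frac X{2\sigma}.$$

Hence there are at most $\lceil2/\alpha^2\rceil\le3/\alpha^2$ legs, which gives the time bound. Moreover, after every round, including those inside a leg,

$$\rho\ge\rho_0-1+\frac X{2\sigma}. \tag{3}$$

The value of $\nu\cdot a$ has changed by at most $X$. Eq. (3) therefore gives $\rho+|\nu\cdot a|\ge x-1$, so $|a|\ge(x-1)/\sqrt2\ge x/2$.

At the end, $|a|\ge\rho\ge L=4x/\delta$. Using Eq. (3) again,

$$|\nu\cdot a|\le x+X\le\sigma\rho+2\sigma(\rho+1)\le4\sigma\rho\le\delta|a|.\qquad\blacksquare$$

This already defeats a single pursuer.

**Corollary 1.** *Suppose that a single pursuer starts at distance at least $d\ge4$. The evader can keep clearance $d/2$ forever while staying within distance $O(d(d/R)^{2\beta})$ of its starting point $o$. The constant depends only on $\gamma$.*

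*Proof.* Take $\delta=1/12$. Let the integer $B=O(d(d/R)^{2\beta})$ bound the duration of a sidestep with $x\le d+1$. The evader repeats the following cycle.

It waits until $|a|\le d+1$, at which time $|a|\ge d$ still holds. It takes $\nu$ pointing towards $o$ (arbitrary if $e=o$) and performs a sidestep. Lemma 2 gives a direction $u$ with $|u-\nu|\le1/2$ and lead at least $4d$. The evader then runs along $u$ for $4B$ rounds. The clearance stays at least $d/2$, and it is at least $d$ at the end.

The displacement in a cycle differs from $4B\nu$ by at most $3B$. If $|e-o|\le7B$ at the start, the distance to $o$ at the end is at most $\big||e-o|-4B\big|+3B\le7B$. Thus $|e-o|\le12B$ at all times. ∎

Other pursuers may interrupt a sidestep. The evader then abandons it and sidesteps the intruder at a much smaller scale.

**Lemma 4.** *There is an exponent $c$ with the following property. Let $\nu$ be a unit vector, $0<\delta\le1/12$, $f\ge2$ and $d\ge(f/\delta)^c$. Suppose that there are at most $k$ pursuers and that the clearance lies in $[d,d+2]$. Within $d^c$ rounds, and keeping clearance $f$, the evader can reach a state in which $\nu\cdot a_i\ge-\delta|a_i|$ for some $i$.*

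*Proof.* By Lemma 3 there is an exponent $b$ such that, for $x\ge4$, a sidestep from a distance in $[x,x+2]$ lasts at most $B(x)=(x/\delta)^b$ rounds. Define $x_k=2f$ and $x_j=8kB(x_{j+1})$ for $j<k$. For $c$ large enough we have $x_1\le d$. We then increase $x_1$ to $d$.

Stage $j$ begins with a newly selected pursuer at a distance in $[x_j,x_j+2]$, and with all pursuers not yet selected at distance at least $x_j$. For stage 1 we select a nearest pursuer. The evader sidesteps the selected pursuer. If the sidestep finishes, we are done. If an unselected pursuer first comes within distance $x_{j+1}+2$, we select it and begin stage $j+1$. There are at most $k$ stages, so some sidestep finishes.

Distances change by at most 2 per round, so the unselected pursuers stay at distance at least $x_{j+1}\ge f$ during stage $j$. The pursuer selected in stage $j$ stays at distance at least $x_j/2\ge f$ during that stage. If there are later stages, they last at most $kB(x_{j+1})\le x_j/8$ rounds in total, so it remains at distance at least $x_j/4\ge f$.

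The total duration is at most $kB(d)\le kd^{2b}\le d^c$ for $c$ large enough. ∎

### B. Weaving

The evader now makes many tiny turns, each of which forces a loss on every pursuer. A turn also shifts the leads, favoring the pursuers on its inner side. We choose the signs of the turns so that these shifts cancel for all pursuers at once.

**Lemma 5 (Weave).** *There is an exponent $b$ with the following property. Let $u$ be a unit vector and $Y\ge8$ an integer. Suppose that there are between 1 and $k$ pursuers, all at distance less than $Y$. The evader can force some pursuer to be at distance at least $Y$ within $Y^b$ rounds. Up to and including the first such round:*

*(a) every step is within $1/Y$ of $u$;*

*(b) no lead $u\cdot a_i$ is more than 4 below its initial value.*

*Proof.* Put

$$T=2048(k+1)Y^3,\qquad\alpha=(R/T)^\beta,\qquad J=\left\lfloor\frac1{(k+1)Y^2\alpha^2}\right\rfloor\ge1 .$$

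Fix a unit vector $u^\perp$ perpendicular to $u$, and write $u(\theta)=u\cos\theta+u^\perp\sin\theta$. The evader runs legs $0,\dots,J$ of $T$ rounds each, stopping when some distance reaches $Y$. Leg $j$ has direction $u(\theta_j)$, where $\theta_0=0$ and $\theta_j=\theta_{j-1}+\epsilon_j\alpha$ with $\epsilon_j=\pm1$.

*Choosing the signs.* At the start of leg $j\ge1$, let $y_{ij}=\frac{du}{d\theta}(\theta_{j-1})\cdot a_i$, and form the vector $z_j=(Y,y_{1j},y_{2j},\dots)$. Then $|z_j|^2\le(k+1)Y^2$. Let $Z_j=\sum_{l\le j}\epsilon_lz_l$, and choose $\epsilon_j$ so that $\epsilon_jz_j\cdot Z_{j-1}\le0$. By induction, $|Z_j|^2\le j(k+1)Y^2$, so

$$\alpha|Z_j|\le1\qquad(j\le J). \tag{4}$$

The first coordinate gives $|\theta_j|\le1/Y$, which proves (a).

*The leads.* The $j$th turn changes the lead in the current direction by

$$\big(u(\theta_j)-u(\theta_{j-1})\big)\cdot a_i\ \ge\ \epsilon_jy_{ij}\sin\alpha-Y\alpha^2/2 .$$

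By Eq. (4), every partial sum of the terms $\epsilon_jy_{ij}\sin\alpha$ is at least $-1$. Also $JY\alpha^2/2\le1$. So during leg $j$,

$$u(\theta_j)\cdot a_i\ \ge\ u\cdot a_i(0)-2+(\text{total loss of pursuer }i\text{ so far}). \tag{5}$$

Since $|a_i|\le Y+2$, replacing $u(\theta_j)$ by $u$ changes the left side by at most 2. This proves (b).

*Termination.* The sets $\{\pm u(\theta_{j-1})\}$ and $\{\pm u(\theta_j)\}$ are at distance at least $\alpha/2$. A pursuer's heading at the junction of these two legs is therefore at distance at least $\alpha/4$ from one of the sets. By Lemma 1, its loss over the two legs is at least $T\alpha^2/128$.

There are at least $J/2\ge1/(4(k+1)Y^2\alpha^2)$ disjoint pairs of consecutive legs. If all legs were completed, the total loss would be at least $T/(512(k+1)Y^2)=4Y$. Eq. (5) would then give $|a_i|\ge3Y-2>Y+2$, which is impossible. So the weave stops within $(J+1)T\le Y^b$ rounds. ∎

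### C. Making progress against a team

We prove the following property by induction on $k$.

**Definition 3 (Recovery).** Property $P_k$ holds if there is an exponent $C$ such that the following is true for all $r\ge2$ and $M\ge r^C$. Against at most $k$ pursuers, and from clearance at least $r^C$, the evader can reach clearance at least $M$ within $M^C$ rounds while keeping clearance $r$.

Property $P_0$ is trivial. If $C$ works, so does any larger exponent.

The difficulty is that a pursuer that has been passed can drift far to one side. A small turn towards that side then destroys the lead over it. We therefore renew the lead each time the distance to that pursuer doubles, which can happen only logarithmically often.

**Lemma 6 (Dash).** *Assume $P_{k-1}$. There is an exponent $A$ with the following property. Let $r\ge2$, let $Y\ge8$ be an integer, let $\nu$ be a unit vector, and put $M=(r\log Y)^A$. Against between 1 and $k$ pursuers, and from clearance at least $M$, the evader has a strategy such that:*

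*(a) the clearance stays at least $r$;*

*(b) after any number $t$ of its rounds, $|e(t)-e(0)-t\nu|\le t/4+M$;*

*(c) it stops within $MY^A$ rounds, and it stops only when some pursuer is at distance at least $Y$.*

*Proof.* Let $c$ be an exponent that works both in Lemma 4 and in $P_{k-1}$. Set

$$N=(2+\log Y)^k,\qquad q=100N,\qquad\delta_j=q^{-j}.$$

Starting from $d_k=r^c$, define for $j=k,\dots,1$

$$f_j=q\,d_j^{\,c}/\delta_j,\qquad d_{j-1}=(f_j/\delta_j)^c. \tag{6}$$

Thus $d_0\ge f_1\ge d_1\ge\dots\ge f_k\ge d_k$. Each of these numbers is at most a fixed power of $r\log Y$. Choose $A$ so that $M\ge2Nd_0^{\,c}$ and so that $A$ is at least the exponent $b$ of Lemma 5.

*The strategy.* The evader maintains a direction $u$, initially $\nu$, and an ordered list of passed pursuers, initially empty. Let $m$ be the length of the list. For the pursuer in position $j$ of the list, write $a_{(j)}$ for its relative position. The evader also stores a number $Y_j$ for it.

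The evader repeatedly inspects the state and applies the first applicable rule below. An application of rule 2 or 3 is called an *event*, and it is completed before the next inspection.

1. **Stop** if some pursuer is at distance at least $Y$.
2. **Renew** if $|a_{(j)}|\ge2Y_j$ for some $j\le m$. Take the smallest such $j$ and delete all later entries of the list. Re-aim $u$ by Lemma 2 with $a_{(j)}$ and $\delta_j$, and set $Y_j=|a_{(j)}|$. Then use $P_{k-1}$ against the unlisted pursuers to bring them all to distance at least $d_j$. This event has *level* $j$.
3. **Pass** if some unlisted pursuer is within distance $d_m+2$. Put $j=m+1$. Apply Lemma 4 to the unlisted pursuers, with direction $u$ and parameters $\delta_j,f_j,d_{j-1}$. Append the resulting pursuer to the list, re-aim $u$ with $a_{(j)}$ and $\delta_j$, and set $Y_j=|a_{(j)}|$. This event has *level* $j$.
4. **Weave** for one round against all pursuers, with parameters $u$ and $Y$. Consecutive applications of this rule continue the same weave. After an event, a new weave begins.

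A renewal of level $j$ lasts at most $d_j^{\,c}$ rounds, and a pass of level $j$ lasts at most $d_{j-1}^{\,c}$ rounds. A pass sets $Y_j\ge f_j$, and renewals only increase $Y_j$.

*Counting events.* An event of level $j$ leaves a list of length $j$. Consider a period without events of level less than $j$. It contains at most one pass of level $j$. Each renewal of level $j$ at least doubles $Y_j$ and leaves it below $Y$. So the period contains at most $1+\log Y$ events of level $j$.

Let $n_j$ be one plus the number of events of level at most $j$. Then $n_0=1$ and $n_j\le(2+\log Y)n_{j-1}$. Hence there are fewer than $N$ events and at most $N$ weaves.

*Safety.* We show by induction along the play that two invariants hold.

**Invariant 1.** At each inspection, every unlisted pursuer is at distance at least $d_m$.

**Invariant 2.** After each round and at each inspection, $u\cdot a_{(j)}\ge\delta_jY_j/2$ for every position $j$ of the list.

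By Eq. (6), Invariant 2 keeps every listed pursuer at distance at least $qd_j^{\,c}/2\ge d_k$.

The invariants ensure that the rules can be executed. In a renewal, the lead over the $j$th pursuer is positive, so Lemma 2 applies. At most $k-1$ pursuers are unlisted, and all of them, including those just deleted, are at distance at least $d_k=r^c$. So $P_{k-1}$ applies and keeps them at distance at least $r$. In a pass, the clearance of the unlisted pursuers lies in $[d_m,d_m+2]$. So Lemma 4 applies and keeps them at distance at least $f_j\ge d_j$.

Invariant 1 holds initially because $M\ge d_0$, and both kinds of event restore it. A round of weaving preserves it because rule 3 did not apply.

For Invariant 2, consider the re-aiming in an event of level $j$. Immediately afterwards, $u\cdot a_{(j)}\ge\delta_jY_j$. The next event of level at most $j$ begins by renewing or deleting this entry. Until then, the lead can decrease in three ways.

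- *Motion during events.* The rest of the present event, and each event of higher level, lasts at most $d_j^{\,c}$ rounds. Each costs at most $2d_j^{\,c}$.
- *Weaving.* Each weave costs at most 4, by Lemma 5.
- *Re-aiming at a higher level.* This changes $u$ by at most $6\delta_{j+1}$. By the order of the rules, $|a_{(j)}|<2Y_j$ when that event began. So $|a_{(j)}|\le2Y_j+2d_j^{\,c}\le3Y_j$ at the re-aiming, which therefore costs at most $18\delta_jY_j/q$.

Eq. (6) gives $1\le d_j^{\,c}\le\delta_jY_j/q$. The total decrease is thus at most

$$N(2+4+18)\,\delta_jY_j/q<\delta_jY_j/2 .$$

This proves Invariant 2, and (a) follows.

*Direction and duration.* Events occupy at most $Nd_0^{\,c}\le M/2$ rounds, and in each of these the step differs from $\nu$ by at most 2. At all times, $|u-\nu|\le6N/q$. So each weaving step differs from $\nu$ by at most $6/100+1/Y<1/4$. This proves (b).

By Lemma 5, each weave lasts at most $Y^b$ rounds. The total duration is at most $M/2+NY^b\le MY^A$, which proves (c). ∎

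The dash needs a clearance that is only polylogarithmic in the distance $Y$ that it produces. This is what closes the induction.

**Lemma 7.** *Property $P_k$ holds for every $k$.*

*Proof.* Assume $P_{k-1}$ with exponent $c$, and take $A$ from Lemma 6. Let $C\ge c$ be large, and suppose that the clearance is at least $x\ge r^C$. We show how to reach clearance $2x$.

Put $Y=\lceil3(2x)^c\rceil$. Since $r\le x^{1/C}$ and $x\ge2^C$, a sufficiently large $C$ ensures that both $r^c$ and $\log Y$ are at most $x^{1/(2A)}$. Then $(r^c\log Y)^A\le x$.

The evader dashes in any direction, with $r^c$ in place of $r$. Within $xY^A$ rounds, one pursuer is at distance at least $Y$ and the others are at distance at least $r^c$.

The evader now ignores the distant pursuer. It uses $P_{k-1}$ to bring the others to distance at least $2x$, which takes at most $(2x)^c$ rounds. Meanwhile the ignored pursuer stays at distance at least $Y-2(2x)^c\ge2x$.

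This procedure keeps clearance $r$ and lasts at most $x^b$ rounds, for an exponent $b$ independent of $C$. Apply it for $x=r^C,2r^C,4r^C,\dots$ as long as $x<M$. The total time is at most $2M^b$, which is at most $M^C$ if $C\ge b+1$. ∎

### D. Escaping forever

We can now prove the main theorem.

**Theorem 1.** *Let $1\le\gamma<2$ and $k\ge1$. There are constants $c_k>0$ and $\ell_k$, depending only on $k$, $R$ and $\gamma$, with the following property. If $Q$ contains a three-dimensional ball of radius $\ell\ge\ell_k$, then for every placement of $k$ pursuers the evader has a starting point and a strategy that keep it at distance greater than $\ell^{c_k}$ from all of them forever. In particular,*

$$r_k^*(Q)\ge\ell^{c_k}.$$

*Proof.* Take $C$ from $P_k$ and $A$ from Lemma 6. For $r\ge2$ and an exponent $E$, put

$$s=r^C,\qquad H=\lceil r^E\rceil,\qquad M=(s\log 6H)^A .$$

If $E\ge2AC^2$, then $M^C\le\sqrt H\,(\log6H)^{AC}$. Since $H\ge2^E$, we can fix $E$ so that $M^C\le H/4$ for all $r\ge2$.

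Now choose $r=\big(\ell/(8(k+1))\big)^{1/E}$, which is at least 2 for large $\ell$. Then $\ell\ge4(k+1)H$, so the given ball contains $k+1$ disjoint open balls of radius $4H$. One of them contains no projected pursuer. The evader starts at its center $o$.

The evader plays in cycles. Each cycle starts with clearance at least $s$ and with $|e-o|\le2H$. Both conditions hold initially.

First, the evader uses $P_k$ to reach clearance $M$. This keeps clearance $r$ and takes at most $H/4$ rounds. It ends at a point $e_0$ with $|e_0-o|\le9H/4$.

Next, let $\nu$ point from $e_0$ towards $o$ (arbitrary if $e_0=o$). For the next $H$ rounds the evader ignores the pursuers that are now at distance at least $3H$. These remain at distance at least $H\ge s$. Against the others it dashes in direction $\nu$, with $Y=6H$ and with $s$ in place of $r$. If there are no others, it runs straight along $\nu$. The distances to the pursuers it considers stay below $5H$, so the dash does not stop early. The evader ends the cycle after exactly $H$ rounds of this motion.

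The clearance is then at least $s$. By Lemma 6(b),

$$|e-o|\le\big||e_0-o|-H\big|+\frac H4+M\le\frac{5H}4+\frac H2\le2H .$$

So the cycle can be repeated forever. The evader always stays within distance $4H$ of $o$, and hence inside $Q$. All distances are at least $r-2$ at every instant, and $r-2>\ell^{1/(2E)}$ for large $\ell$. ∎

## V. THE CAPTURE STRATEGIES

In this section we prove upper bounds. They hold in every dimension $n\ge2$ and from every initial configuration. We return to unit headings and allow any $\gamma\ge1$.

### A. Capturing with one pursuer

The pursuer chases a slightly shrunken copy of the evader's path. The target lies on the segment from a fixed center to the evader, as in the classical strategy [1]. Its lower speed pays for the pursuer's turns.

**Lemma 8.** *Let $d\ge2R$, and suppose that*

$$\mu:=\max_{0\le s\le1}\left[(Rs/d)^\gamma-s^2/2\right]<\eta<1 .$$

*Then $r_1^*(Q)\le d+\eta D+1$.*

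*Proof.* Fix $o\in Q$ and consider the target $z=o+(1-\eta)(e-o)\in Q$. During each turn of the pursuer, let $z$ move uniformly from its previous position to its new one. Its speed is at most $1-\eta$, and $|z-e|\le\eta D+1$. It suffices to bring $\rho=|z-p|$ down to $d$.

While $\rho>d$, the direction from $p$ to $z$ rotates at rate at most $1/(2R)$ if the pursuer does not translate. The pursuer can rotate in place at rate $1/R$, so it aligns its heading with this direction in finite time.

From then on it keeps $h=(z-p)/\rho$. If $s$ is the speed of $z$ perpendicular to $h$, this requires $|\dot h|=s/\rho$. The pursuer takes $v=1-(Rs/\rho)^\gamma\ge0$. It always moves towards a point of $Q$, so it stays in $Q$. We have

$$\dot\rho\le\sqrt{(1-\eta)^2-s^2}-1+(Rs/d)^\gamma\le-\eta-\frac{s^2}2+(Rs/d)^\gamma\le\mu-\eta<0 .$$

Thus $\rho$ reaches $d$ in finite time. ∎

**Theorem 2.** *(a) Let $1\le\gamma<2$, and let $Q$ contain a three-dimensional ball of radius $\ell$, with $\ell$ sufficiently large in terms of $R$ and $\gamma$. Then*

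$$c\,R^{1-\lambda}\ell^{\lambda}\le r_1^*(Q)\le C\,R^{1-\lambda}D^{\lambda},\qquad\lambda=\frac{2-\gamma}{2+\gamma},$$

*where $c,C>0$ depend only on $\gamma$. In particular, for a DDR in a ball of radius $\ell$ and dimension at least three, $r_1^*=\Theta(R^{2/3}\ell^{1/3})$.*

*(b) If $\gamma\ge2$, then $r_1^*(Q)\le2R+1$ for every compact convex $Q$.*

*Proof.* (a) The ball contains two disjoint open balls of radius $\ell/2$. The evader starts at the center of one that does not contain the projected pursuer. Since $d(d/R)^{2\beta}=R(d/R)^{1/\lambda}$, Corollary 1 keeps it inside this ball when $d$ is a small constant multiple of $R^{1-\lambda}\ell^\lambda$. The distance is always at least $d/2-2$, which gives the lower bound.

For the upper bound, the expression defining $\mu$ is positive only if $s^{2-\gamma}<2(R/d)^\gamma$. Substituting this into its first term gives $\mu\le2^\beta(R/d)^{2\beta}$. Take $d=R^{1-\lambda}D^\lambda$, so that $(R/d)^{2\beta}=d/D$. For large $D$, Lemma 8 applies with $\eta=2^{\beta+1}d/D$ and gives $r_1^*(Q)=O(d)$.

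(b) Take $d=2R$. Then $(s/2)^\gamma\le s^2/4$, so $\mu=0$. Let $\eta\to0$ in Lemma 8. ∎

### B. Capturing with a team

A team can surround the evader at a sequence of rapidly decreasing scales. We first bound the error made in following an omnidirectional path. Note that a pursuer can reach any point of $Q$ at distance $x$ in time $x+2$, by rotating through at most $\pi/2$ and driving forwards or backwards.

**Lemma 9.** *Let a target $z(t)\in Q$ move at most 1 per turn. A pursuer that starts at $z(0)$ can stay within distance $5\lceil\sqrt\tau\rceil$ of it for $\tau$ turns, without knowing its future positions.*

*Proof.* Let $s=\lceil\sqrt\tau\rceil$. The pursuer waits for $s$ turns, during which the distance is at most $s$. It then visits $z(s),z(2s),\dots$, allotting $s+2$ turns to each trip.

At a time $t\le\tau$ in the $l$th trip, we have $ls\le t\le s+l(s+2)$. So the destination is already known, $l\le s$, and $t-(l-1)s\le4s$. The pursuer is within $s$ of $z((l-1)s)$, and the target is within $4s$ of that point. ∎

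**Theorem 3.** *Let $\gamma\ge1$, and let $Q\subset\mathbb R^n$ have diameter $D\ge2$. There is a constant $K$, depending only on $n$, such that for every integer $J\ge0$ and $k=(n+1)^J$,*

$$r_k^*(Q)\le K^2D^{2^{-J}}.$$

*Moreover, for every $r_c>0$, a team of $O\big((\log D)^{\log(n+1)}\big)$ pursuers wins, where the constant depends only on $n$ and $r_c$. For $n=3$ this is $O(\log^2D)$.*

*Proof.* Let $b_0,\dots,b_n$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\max_ib_i\cdot x\ge|x|/n$ for all $x$. Put $W_1=KD$ and $W_{j+1}=K\sqrt{W_j}$, so that $W_{J+1}\le K^2D^{2^{-J}}$.

Let $Z\subset\mathbb R^n$ be a finite set, to be chosen later. We use one pursuer for each label $(i_1,\dots,i_J,z)\in\{0,\dots,n\}^J\times Z$. Each pursuer has an imaginary *guide* in $\mathbb R^n$, and its *target* is the point of $Q$ nearest to the guide. Projection onto $Q$ increases neither speeds nor distances to the evader.

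There are $J+1$ stages. Initially all pursuers are active. At the start of stage $j$, with the evader at $e_j$, we maintain three conditions:

- The active pursuers are those with one particular prefix $(i_1,\dots,i_{j-1})$.
- Their guides are at $e_j+\sum_{l=j}^JW_lb_{i_l}+z$.
- Each of them is within $W_j/(4n)-3$ of its target.

For $j=1$ we place the guides accordingly, and the third condition holds when $K$ is large.

*Resting.* The guides first stay still for $\lfloor W_j/(4n)\rfloor$ turns. During this time every active pursuer reaches its target, and the evader moves at most $W_j/(4n)$. Stage $J+1$ ends here.

*Closing in.* For $j\le J$, consider $n+1$ imaginary *leaders* at the points $e_j+W_jb_i$. After the rest, write their positions as $e+s_i\nu_i$ with $|\nu_i|=1$. Then $s_i\le2W_j$ and $|\nu_i-b_i|\le1/(2n)$, so $\max_i\nu_i\cdot x\ge|x|/(2n)$ for all $x$.

The leaders use parallel pursuit [13], [14]. When the evader moves by $x$, leader $i$ moves by $x-\min(s_i,\mu_i)\nu_i$, where

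$$\mu_i=\nu_i\cdot x+\sqrt{(\nu_i\cdot x)^2+1-|x|^2}\ge0 .$$

This step has length at most 1. It preserves $\nu_i$ and reduces $s_i$ by $\min(s_i,\mu_i)$. For some $i$,

$$\mu_i\ge\frac{|x|}{2n}+\sqrt{1-|x|^2}\ge\frac1{2n}.$$

Hence some leader reaches the evader within $\tau=4n(n+1)W_j+1$ turns.

Meanwhile, every guide with $i_j=i$ copies the steps of leader $i$, and the pursuers follow their targets by Lemma 9. When leader $i$ reaches the evader, only the active pursuers with $i_j=i$ remain active. Their guides are in the positions required for stage $j+1$. Their errors are at most $5\lceil\sqrt\tau\rceil$, which is at most $W_{j+1}/(4n)-3$ when $K$ is large.

*Capture.* At the end of stage $J+1$, the evader is within $W_{J+1}$ of $e_{J+1}$. For each $z\in Z$, some pursuer is at the projection of $e_{J+1}+z$ onto $Q$. Taking $Z=\{0\}$ proves the first claim.

For the second, take $J=\lceil\log\log D\rceil$, so that $W_{J+1}\le2K^2$. Choose $Z$ so that every point of the ball of radius $2K^2$ about the origin is within $r_c$ of $Z$. Then some pursuer captures the evader. The size of the team is $|Z|(n+1)^J=O\big((\log D)^{\log(n+1)}\big)$. ∎

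## VI. CONCLUSIONS AND FUTURE WORK

In the plane, a DDR captures an equally fast evader in every convex environment. We have shown that in three dimensions the same speed constraint changes the winner. Every fixed team loses in a large enough ball, and it misses the evader by a power of the radius. Theorem 2 gives the exact power for one pursuer, and Theorem 3 shows that the power must tend to zero as the team grows.

Theorem 1 remains true under any further restriction on the pursuers, such as bounded acceleration or forward-only motion. What matters is the corner of the control set at full speed. For example, a bound $v^2+R^2\omega^2\le1$ permits every control allowed by Eq. (1) with $\gamma=2$. Under that bound one pursuer wins with any capture radius above $2R+1$.

Several questions remain. For a fixed capture radius, the number of DDRs needed in a three-dimensional ball tends to infinity and is $O(\log^2D)$, but we have not determined its order of growth. Our exponents $c_k$ decrease very quickly, so Theorem 1 requires very large environments, and finding the true exponent is open even for two pursuers. Finally, the bounds of Theorem 2 match only when the inscribed radius and the diameter are comparable. It would be interesting to find the critical radius of long or flat environments, which lie between the planar and the spatial game.
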